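\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assume}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}
\title{The Distribution of the Number of Pages Freed by Greedy Garbage Collection in Large NAND Flash}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiang and Kurkoski derived their Lambert W expression for write amplification by assuming that $X$, the number of pages freed by one greedy garbage collection, is binomial. In the large-system model of Bux and Iliadis, $X$ takes only two values. This paper finds the limiting steady-state distribution of $X$ under uniform random writes, for $T$ blocks of $B$ pages. Both $T$ and $B$ grow faster than every power of $\log(TB)$, and the overprovisioning factor is bounded away from zero and infinity. The binomial law is asymptotically correct if and only if $T\ll B^{1/2}$, and the two-value law if and only if $T\gg B^{3/2}$. Between them lies a third regime, where $X$ is asymptotically Gaussian with variance of order $B^{3/2}/T$. The laws at both thresholds are also found. As a consequence, write amplification in the middle regime contains an explicit term of order $1/(T\sqrt B)$.
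\end{abstract}

\section{Introduction}
Flash memory is written in pages but erased in blocks. An update goes to a fresh page and leaves an invalid page behind. When fresh pages run out, greedy garbage collection erases the block holding the most invalid pages and rewrites its valid ones. If this block has $B$ pages, $X$ of them invalid, then the user waits for $B-X$ copies and gains room for $X$ writes. The mean of $X$ therefore fixes the write amplification, and its distribution describes the cost of a single collection. Greedy selection is optimal for uniform random writes \cite{yang}.

Most previous work concerns the mean. Agarwal and Marrow gave a closed-form approximation \cite{agarwal}. Xiang and Kurkoski improved it by a fixed-point argument leading to the Lambert W function \cite{xiang}. Desnoyers obtained a correction for the block size, which in effect replaces $B$ by $B+\frac12$ \cite{desnoyers}. Van Houdt developed a mean-field model for many blocks of fixed size \cite{vanhoudt}. A recent account of these models is given in \cite{zhao}.

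On the distribution of $X$, the literature offers two incompatible pictures. Xiang and Kurkoski take $X$ to be binomial, so that its variance is proportional to $B$. Bux and Iliadis, besides giving a Markov chain for small memories, find that $X$ takes two consecutive values when the number of blocks $T$ is large \cite{bux}. How large $T$ must be, and what happens before that, does not seem to have been asked.

This paper answers both questions when $T$ and $B$ grow together, in the sense of Assumption~\ref{as}. Each picture is right in its own range, but neither holds for $B^{1/2}\ll T\ll B^{3/2}$. The reason is as follows. The invalid count of one block fluctuates by about $B^{1/2}$, while blocks of consecutive ages differ in mean by about $B/T$. So about $T/B^{1/2}$ blocks compete for selection. We let blocks go on ageing, fictitiously, after they are erased. The maximum over the real blocks then turns out to be close to a \emph{median} of independent counts, which has variance of order $(B/T)^2\cdot T/B^{1/2}$. Near $T=B^{3/2}$ this variance is of order one, and a separate argument shows that the collector performs randomized rounding on a Gaussian variable.

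Two ideas are borrowed. Studying an order statistic of independent particles by counting those beyond a level is the classical treatment of single-file diffusion \cite{harris}, \cite{arratia}. The potential argument for the mean resembles the analysis of the Fullest Bin rule for ball recycling \cite{bender}. The main work here is to reduce greedy collection, in which each $X$ determines the time of the next collection, to independent particles, and to find the rounding law.

Section~\ref{model} describes the model. Section~\ref{analysis} states the limit laws and derives the write amplification from them. Section~\ref{proof} proves the limit laws, and Section~\ref{sim} evaluates the expressions at the parameters simulated in \cite{xiang}.

\section{System Model}\label{model}
The model is that of \cite{xiang}, where $B$ is called $N_{\mathsf p}$. The user addresses $N=UB$ logical pages, and $\beta=T/U=1+\rho$, where $\rho$ is the overprovisioning factor. Each write updates an independent, uniformly chosen logical page. As soon as no free page remains, a block with the largest number $X$ of invalid pages is erased. Its valid pages are copied back, and the next $X$ user writes fill it.

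Once every logical page has been written, the multiset of invalid counts just before a collection is a finite Markov chain, whatever the rule for ties. Throughout, $X$ is taken under any stationary distribution of this chain. We write $x=\E X$, and the write amplification is $A=B/x$.

\begin{assume}\label{as}
Limits are taken along a sequence of memories with $N\to\infty$, in which $\beta$ stays in a compact subset of $(1,\infty)$, and $T$ and $B$ both grow faster than every power of $\ln N$.
\end{assume}

This allows $T\asymp B^{\gamma}$ for every $\gamma>0$. It excludes fixed $T$ and fixed $B$.

Let $\theta=\theta(\beta)$ be the positive solution of $\theta=1-e^{-\beta\theta}$. The expression of \cite{xiang} is
\[
\widehat A=\frac1{\theta(\beta)}=\frac{\beta}{\beta+\mathsf W(-\beta e^{-\beta})}.
\]
Define
\begin{equation}\label{par}
c=\beta(1-\theta)<1,\qquad s^2=B\theta(1-\theta),\qquad \sigma^2=\frac{s^3}{\sqrt\pi\,U}.
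\end{equation}
Thus $s^2$ is the binomial variance, and $\sigma^2\asymp B^{3/2}/T$. The $m$th harmonic number is $H_m$. A quantity is \emph{negligible} if it is $O(N^{-C})$ for every $C$.

\section{Write Amplification Analysis}\label{analysis}
\subsection{The number of pages freed}
Let $Z$ and $Z_k$, $k\in\mathbb Z$, be standard normal and let $V$ be uniform on $[0,1]$, all independent. For $\lambda>0$, let $\mathcal M_\lambda$ be the limit as $K\to\infty$ of the median of $\{\lambda k+Z_k:|k|\le K\}$. Almost surely this median is eventually constant. Its limit has a continuous, symmetric law, and
\begin{equation}\label{Mlam}
\mathcal M_\lambda\ge y\iff \#\{k<0:\lambda k+Z_k\ge y\}\ge\#\{k\ge0:\lambda k+Z_k<y\}.
\end{equation}
The following theorem is proved in Section~\ref{proof}.

\begin{theorem}\label{main}
Under Assumption~\ref{as}, $X=B\theta+o(B)$ except with negligible probability, and the following hold.
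\begin{itemize}
\item[(a)] If $T/B^{1/2}\to0$, then $(X-x)/s\Rightarrow Z$ and $\Var X\sim s^2$.
\item[(b)] If $s/U\to\lambda\in(0,\infty)$, then $(X-x)/s\Rightarrow\mathcal M_\lambda$ and $\Var X\sim s^2\Var\mathcal M_\lambda$.
\item[(c)] If $T/B^{1/2}\to\infty$ and $T/B^{3/2}\to0$, then $(X-x)/\sigma\Rightarrow Z$ and $\Var X\sim\sigma^2$.
\item[(d)] If $T/B^{3/2}$ is bounded away from zero, then the total variation distance between $X$ and $\lfloor x+\sigma Z+V\rfloor$ tends to zero, and so does the difference of their variances.
\end{itemize}
\end{theorem}

Every sequence has a subsequence falling under one of these cases. In particular, $\Var X=O(B)$.

\begin{corollary}
Under Assumption~\ref{as}, the Kolmogorov distance between $X$ and $\mathrm{Binomial}(B,x/B)$ tends to zero if and only if $T/B^{1/2}\to0$. The two most likely values of $X$ have total probability tending to one if and only if $T/B^{3/2}\to\infty$.
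\end{corollary}

\begin{IEEEproof}
Sufficiency follows from (a), and from (d) with $\sigma\to0$. For necessity, pass to a subsequence.

In cases (c) and (d), $(X-x)/s\to0$ in probability, which rules out the binomial law. In case (b), put $m=\lceil y/(2\lambda)\rceil$ for large $y$. By \eqref{Mlam}, $\mathcal M_\lambda\ge y$ requires at least $m$ indices $k<m$ with $\lambda k+Z_k\ge y$. These events are independent, and their probabilities sum to $p=O(e^{-y^2/8})$. Hence $\Prob(\mathcal M_\lambda\ge y)\le p^m=e^{-\Omega(y^3)}$, and $\mathcal M_\lambda$ is not normal.

Two-value concentration fails in (a)--(c) because the limit laws are continuous. It fails in (d) when $\sigma$ is bounded below, because then three values have probability bounded below.
\end{IEEEproof}

\subsection{The mean}
\begin{theorem}\label{wa}
Let $B'=B+\frac12$ and $\beta'=(T-\theta/2)B'/N$. Under Assumption~\ref{as},
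\begin{equation}\label{A}
A=\frac{B}{B'\,\theta(\beta')}+\frac{(1+o(1))\Var X}{2\theta^2(1-\theta)(1-c)B^2}+O(B^{-2}+T^{-2}).
\end{equation}
In particular, in case (c) of Theorem~\ref{main},
\begin{equation}\label{Ac}
A=\frac{B}{B'\,\theta(\beta')}+\frac{\sqrt{1-\theta}}{2(1-c)\sqrt{\pi\theta}}\cdot\frac{1+o(1)}{U\sqrt B}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $\omega=B^{-2}+T^{-2}$. Give a block with $m$ valid pages the potential $H_m$. By stationarity, the total potential has zero expected change from one collection to the next.

A write lowers the potential of a full block with $m>0$ by $(m/N)(1/m)=1/N$ on average. If some full block reaches $m=0$, the next collection frees $B$ pages, which has negligible probability. The potential of the collected block changes from $H_{B-X}$ to $H_{B-I}$, where $I$ counts the writes that invalidate one of its pages while it is being filled. Hence, up to a negligible error,
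\begin{equation}\label{bal}
\E[H_{B-I}-H_{B-X}]=(T-1)x/N.
\end{equation}
Given $X$, the variable $I$ is dominated by $\mathrm{Binomial}(B,B/N)$, so $\E I^2=O(B^2\omega)$. The $i$th write hits the open block with probability $(B-X+i-1+O(B/T))/N$. Summing over $i$ gives $\E I=\E[BX-X^2/2]/N+O(B\omega)$.

Outside a negligible event, $H_{B-I}=H_B-I/B+O(I^2/B^2)$ and $H_B-H_{B-X}=-\ln(1-X/B')+O(B^{-2})$. Substitute these in \eqref{bal} and expand the logarithm about $x$:
\begin{equation}\label{bal2}
-\ln\Big(1-\frac x{B'}\Big)-\frac{Tx}N+\frac{\E X^2}{2NB}=-\frac{(1+o(1))\Var X}{2(1-\theta)^2B^2}+O(\omega).
\end{equation}
The function $-\ln(1-z)-\beta z$ vanishes at $\theta$, with derivative $(1-c)/(1-\theta)>0$. Since $x/B=\theta+o(1)$ and $\Var X=O(B)$, equation \eqref{bal2} first gives $x=B\theta+O(1+B/T)$. Therefore $\E X^2/(2NB)=\theta x/(2N)+O(\omega)$, and the left side of \eqref{bal2} may be replaced by $-\ln(1-x/B')-\beta'x/B'$. The mean value theorem now gives
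\[
x=B'\theta(\beta')-\frac{(1+o(1))\Var X}{2(1-\theta)(1-c)B}+O(B\omega),
\]
which yields \eqref{A}. In case (c), $\Var X\sim\sigma^2$ and $\omega=o(\sigma^2/B^2)$, so \eqref{Ac} follows.
\end{IEEEproof}

With $T$ in place of $T-\theta/2$, the first term of \eqref{A} is the expression of \cite{desnoyers}. When $\Var X\sim s^2$, the second term is asymptotic to $1/(2\theta(1-c)B)$. Since $d\theta/d\beta=\theta(1-\theta)/(1-c)$, this cancels the first-order effect of replacing $B$ by $B'$. Thus the expressions of \cite{xiang} and \cite{desnoyers} correspond to binomial variance and to zero variance, respectively.

\section{Proof of Theorem~\ref{main}}\label{proof}
Put
\[
\ell=\lceil\ln^2N\rceil,\qquad \varepsilon=T^{-1}+B^{-1/2},\qquad r=1+\min(s,\sigma).
\]
The notation $\Ot(y)$ means $O(\ell^Cy)$ for some constant $C$, and $\kappa$ denotes a positive constant. Note that $\Ot(\sqrt\varepsilon)=o(1)$ by Assumption~\ref{as}, and that $\sqrt{B/T}=O(r\sqrt\varepsilon)$.

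Start in the steady state and consider collections $0,1,\dots,10\ell T$. Collection $n$ frees $X_n$ pages, and each $X_n$ has the law of $X$. Estimates on random quantities are meant to hold for all these indices at once, outside one event of negligible probability. That event has a negligible effect on the moments of variables bounded by a power of $N$.

We repeatedly use the following \emph{contraction principle}. Let $q<1$ be constant and $0\le z_n\le N^C$. If $z_n\le q\max_{n-2T\le k\le n}z_k+b$ for all $n\ge m$, then $z_n$ is $O(b)$ plus a negligible term for $n\ge m+2\ell T$. It follows by induction over stretches of $2T$ indices.

\subsection{Clocks and ghosts}
Let writes arrive as a Poisson process of rate $N$. Let $t_n$ be the time of collection $n$, with $t_0=0$. Call each block cycle a \emph{generation}. Generation $j\ge0$ begins at collection $j$, and the initial blocks are generations $-T,\dots,-1$. In generation $j\ge0$, slots $1,\dots,B-X_j$ receive the copied pages at time $t_j$. The other slots receive the next user writes in order.

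Slot $i$ of generation $j$ has an independent exponential clock $E_{j,i}$ of mean one, started when the slot is written. For $j<0$, valid slots start at time zero and invalid slots count as having rung. When a clock rings in an uncollected generation, the user updates the page in that slot. By lack of memory, this construction gives the model of Section~\ref{model}.

The clocks of a collected generation keep running, with no effect on the memory. Such a generation is called a \emph{ghost}. Let $D_j(t)$ be the number of clocks of generation $j$ that have rung by time $t$. Until collection, this is its invalid count.

By the tail bound for sums of exponential variables,
\begin{equation}\label{clock}
\text{any $m$ consecutive gaps between writes have total length }(m+O(\ell\sqrt m))/N.
\end{equation}
We also use the following \emph{interval bound}. Among at most $B$ independent continuous random variables, the number falling in an interval is within $\ell(1+\sqrt\mu)$ of its mean $\mu$, for all intervals at once. To see this, apply Bernstein's inequality between the points where the cumulative mean is an integer, and use monotonicity.

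Put $\Delta(y)=\ell(1+\sqrt{B\min(y,1)})$. For all $k\ge0$ and $y\ge0$,
\begin{align}
\big|D_j(t_k+y)-B+(B-D_j(t_k))e^{-y}\big|&\le\Delta(y) &&(j<k),\label{old}\\
D_j(t_k+y)-B(1-e^{-y})&\le\Delta(y) &&(j\ge k).\label{young}
\end{align}
For \eqref{old}, generation $j$ is completely written at $t_k$, so the interval bound applies to its residual clocks, conditionally on the past. For \eqref{young}, use $D_j(t_k+y)\le\#\{i:E_{j,i}\le y\}$.

\subsection{Greedy selection as an order statistic}
Let $M_n$ be the $(n+1)$th largest of the numbers $D_j(t_n)$, $-T\le j<n$, ghosts included.

\begin{lemma}\label{comp}
If generation $j$ is removed by collection $k\le n$, then $D_j(t_n)\ge X_n-2\Delta(t_n-t_k)$. Moreover, $M_n\le X_n\le M_n+O(\ell\sqrt B)$.
\end{lemma}

\begin{IEEEproof}
Let collection $n$ remove generation $j'$. If $j'<k$, then $j'$ was available to collection $k$. So $D_j(t_k)\ge D_{j'}(t_k)$, and we apply \eqref{old} to both generations. If $j'\ge k$, apply \eqref{old} to $j$ and \eqref{young} to $j'$. This proves the first claim. Applied to the $n+1$ generations removed by collections $0,\dots,n$, it gives the upper bound on $X_n$. The lower bound holds because there are only $n$ ghosts before collection $n$.
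\end{IEEEproof}

\begin{lemma}\label{coarse}
For $n\ge3\ell T$, $X_n=B\theta+\Ot(\varepsilon B)$.
\end{lemma}

\begin{IEEEproof}
Let $n\ge2T$. Apply \eqref{old} with $k=n-T+1$ to the $n+1$ generations $j\le n-T$. Apply \eqref{young} with $k=n-T$, which covers all but $n$ generations. These bound $M_n$ from both sides. With Lemma~\ref{comp} and \eqref{clock}, they give
\[
\frac{X_n}B=1-\exp\Big(-\frac\beta T\sum_{k=n-T}^{n-1}\frac{X_k}B\Big)+\Ot(\varepsilon).
\]
A maximum is at least an average, so $X_k/B\ge1-1/\beta$. On $z\ge1-1/\beta$, the map $z\mapsto1-e^{-\beta z}$ has derivative at most $\beta e^{1-\beta}<1$ and fixes $\theta$. Apply the contraction principle to $|X_n/B-\theta|$.
\end{IEEEproof}

This proves the first assertion of Theorem~\ref{main}.

\subsection{Reduction to independent generations}
We compare the memory with one in which every collection frees the same real number $x_0$ of pages. Choose $x_0=B\theta+O(B/T)$ such that
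\[
x_0=B-e^{-Tx_0/N}\sum_{i=1}^Be^{b_i},\qquad b_i=\frac{(i-B+x_0)^+}N.
\]
Such a number exists by the intermediate value theorem, because the right side is $B(1-e^{-\beta x_0/B})+O(B/T)$. Put
\[
h=x_0/N,\qquad u=Th,\qquad v=B-x_0,\qquad a=vh\sim s^2/U,\qquad c_0=vT/N=c+o(1).
\]
Here $h$ is the ideal time between collections and $u$ is the ideal length of a block cycle. The processes
\[
G_j(y)=\#\{i:b_i+E_{j,i}\le y\},\qquad j\ge0,
\]
are independent and identically distributed, with $\E G_j(y)=B-ve^{-(y-u)}$ for $y\ge h$.

Fix $R_0=\ell^C\varepsilon B$, with $C\ge2$ large enough that $X_n$ and $M_n$ are within $R_0$ of $x_0$ for $n\ge3\ell T$. Let $K=\lceil\ell R_0T/B\rceil$. Then $Kh\asymp\ell R_0/B=\Ot(\varepsilon)$, so $K=o(T)$. Define
\begin{gather*}
J_n=\{j:|j-(n-T)|\le K\},\qquad \xi_n=\operatorname*{median}_{j\in J_n}G_j((n-j)h)-x_0,\\
S_n=\frac1T\sum_{k=n-T}^{n-1}(X_k-x_0),\qquad w_n=\frac{TS_n}N.
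\end{gather*}
In the next two lemmas, $n\ge3\ell T+2T$, and $R\le R_0$ is any bound on $|X_k-x_0|$ for $n-2T\le k\le n$.

\begin{lemma}\label{far}
Let $t\in[t_{n-1},t_n]$.
\begin{itemize}
\item[(i)] Generations older than those in $J_n$ have $D_j(t)>x_0+2R_0$. Younger ones have $D_j(t)<x_0-2R_0$.
\item[(ii)] If $j$ was removed by collection $k<n$ and $B(t-t_k)\ge\ell^3(1+R)$, then $D_j(t)>x_0+R+3$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
By \eqref{clock}, $t-t_{n-T\mp K}=u\pm Kh+O(R_0/B)$. Also $B(1-e^{-u})=x_0+O(B/T)$. Thus \eqref{old} and \eqref{young} give (i), with a margin of order $\ell R_0$.

For (ii), put $y=t-t_k$. If $k\ge n-2T$, then $y=O(1)$, and \eqref{old} gives $D_j(t)\ge x_0-R+\kappa By-\Delta(y)$, which suffices. If $k<n-2T$, then $y\ge2\beta\theta-o(1)$, and \eqref{old} gives $D_j(t)\ge(\theta+\kappa)B$.
\end{IEEEproof}

\begin{lemma}\label{lin}
$X_n-x_0=\xi_n+c_0S_n+\Ot(1+\sqrt R+\varepsilon R+\sqrt{B/T})$.
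\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{far}(ii) for distant collections and Lemma~\ref{comp} for recent ones, all generations removed by collections $0,\dots,n$ have $D_j(t_n)\ge X_n-\Ot(1+\sqrt R)$. Hence $X_n=M_n+\Ot(1+\sqrt R)$. Exactly $n-K$ generations are older than those in $J_n$. By Lemma~\ref{far}(i), $M_n$ is therefore the median of $D_j(t_n)$ over $j\in J_n$.

For $j\in J_n$, the number of writes after the filling of slot $(j,i)$, up to time $t_n$, is
\[
\sum_{k=j}^{n-1}X_k-(i-B+X_j)^+=N\big((n-j)h-b_i+w_n\big)+O(KR).
\]
So \eqref{clock} gives, with $B\delta=\Ot(\varepsilon R+\sqrt{B/T})$,
\begin{equation}\label{sand}
G_j((n-j)h+w_n-\delta)\le D_j(t_n)\le G_j((n-j)h+w_n+\delta).
\end{equation}
For $|y-u|\le Kh$ and $w=\Ot(\varepsilon)$, the interval bound gives
\[
G_j(y+w)-G_j(y)=vw+\Ot\big(1+\sqrt{B|w|}+\varepsilon B|w|\big).
\]
Take $w=w_n\pm\delta$, and note that $vw_n=c_0S_n=O(R)$. For every $j\in J_n$, we find that $D_j(t_n)=G_j((n-j)h)+c_0S_n$ up to the stated error. The same then holds for the medians.
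\end{IEEEproof}

\subsection{The median of independent generations}
Let $\tau_{j,d}$ be the time at which $G_j$ reaches the integer $d$, and put
\[
L_n(w,d)=\#\{j\in J_n:\tau_{j,d}\le(n-j)h+w\}-K.
\]
The count is a sum of independent indicators, and $x_0+\xi_n\ge d$ if and only if $L_n(0,d)\ge1$.

\begin{lemma}\label{mom}
Uniformly for $|d-x_0|\le2R_0$ and $|w|\le R_0/B$,
\begin{align}
a\,\E L_n(w,d)&=v(u+w-H_B+H_{B-d})+O(a),\label{mean}\\
a\,\E L_n(0,d)&=-(1+o(1))(d-x_0)+O(1+a),\label{mean2}\\
a^2\Var L_n(w,d)&=(1+o(1))\sigma^2+O(a^2).\label{var}
\end{align}
\end{lemma}

\begin{IEEEproof}
Since $0\le b_i\le h$, the variable $\tau=\tau_{j,d}$ is within $h$ of the $d$th smallest of $B$ exponential variables. The latter is a sum of independent exponential variables with means $1/i$, $B-d<i\le B$. It has mean $H_B-H_{B-d}$ and standard deviation $(1+o(1))s/v$, and it is asymptotically normal.

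By the interval bound, $|\tau-u-w|\le Kh/2$ outside a negligible event. That event can be ignored here because $\E\tau^2=O(1)$. Counting the points $u+w+kh$, $|k|\le K$, that are at least $\tau$ gives $\E L_n=(u+w-\E\tau)/h+O(1)$. This is \eqref{mean}. Since $u=\ln(B/v)+O(1/T)$, \eqref{mean2} follows.

With $\tau'$ an independent copy of $\tau$,
\[
\Var L_n=\sum_{|k|\le K}\Prob(\tau\le u+w+kh<\tau')=\frac{\E(\tau'-\tau)^+}h+O(1)=\frac{(1+o(1))s}{\sqrt\pi\,vh}+O(1).
\]
As $as/\sqrt\pi\sim\sigma^2$, this is \eqref{var}.
\end{IEEEproof}

\begin{lemma}\label{med}
Up to a negligible term, $\Prob(|\xi_n|\ge zr)\le Ce^{-\kappa z}$ for all $z\ge0$. Statements (a)--(c) of Theorem~\ref{main} hold with $\xi_n-\E\xi_n$ in place of $X-x$.
\end{lemma}

\begin{IEEEproof}
Index the entries of the median by $k=n-T-j$. Entry $k$ has mean $x_0+(1+o(1))ka$ and variance $(1+o(1))s^2$. If $\xi_n\ge y>0$, some entry with $k\le0$ is at least $x_0+y$. The lower tail is similar, so Hoeffding's inequality gives
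\[
\Prob(|\xi_n|\ge y)\le2\sum_{k=0}^K\exp\big(-2(y+ka/2)^2/B\big).
\]
This proves the tail bound if $a\ge s$, and it is always negligible for $y\ge R_0$. Suppose that $a<s$, so that $1+a+\sigma=O(r)$, and let $Cr\le y=zr\le R_0$. At the levels $d$ next to $x_0\pm y$, Lemma~\ref{mom} shows that $L_n(0,d)$ has variance $O(r^2/a^2)$. The event $|\xi_n|\ge y$ requires one of these variables to deviate from its mean by $y/(2a)$. Bernstein's inequality bounds the probability by $C\exp(-\kappa\min(z^2,zr/a))$, which proves the tail bound.

Any fixed set of entries, centred and divided by $s$, converges to independent standard normal variables. In case (a), $a/s\to\infty$. Hoeffding's inequality, summed over $k$, then shows that the median is entry $0$ with probability tending to one.

In case (b), $a/s\to\lambda$. Fix $y$. By the same inequality, the probability that some entry with $k>k_0$ lies below $x_0+ys$, or some entry with $k<-k_0$ reaches it, tends to zero uniformly as $k_0\to\infty$. So \eqref{Mlam} gives $\xi_n/s\Rightarrow\mathcal M_\lambda$.

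In case (c), $1+a=o(\sigma)$. For $d=\lceil x_0+z\sigma\rceil$, the variable $L_n(0,d)$ has mean $-(z+o(1))\sigma/a$ and standard deviation $(1+o(1))\sigma/a\to\infty$. The central limit theorem gives $\Prob(\xi_n\ge z\sigma)\to\Prob(Z\ge z)$.

In all three cases, the tail bound and $|\xi_n|\le B$ give convergence of the first two moments. The limits have mean zero.
\end{IEEEproof}

In particular, $\xi_n=\Ot(r)$. The $\xi_k$ are identically distributed, and those in one residue class modulo $2K+1$ are independent. Truncating at $\ell r$ and applying Hoeffding's inequality in each class gives
\begin{equation}\label{avg}
\frac1T\sum_{k=n-T}^{n-1}\xi_k=\E\xi_n+\Ot(r\sqrt{K/T})=\E\xi_n+\Ot(r\sqrt\varepsilon).
\end{equation}

\subsection{Removing the feedback}
Apply Lemma~\ref{lin} with $R=\max_{n-2T\le k\le n}|X_k-x_0|$. The term $\Ot(\sqrt R)$ is at most an arbitrarily small multiple of $R$ plus $\Ot(1)$. Hence $|X_n-x_0|\le qR+\Ot(r)$ for a constant $q<1$. By contraction,
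\begin{equation}\label{fine}
X_n-x_0=\Ot(r)\qquad(n\ge6\ell T).
\end{equation}
For $n\ge6\ell T+2T$, Lemma~\ref{lin} now reads $X_n-x_0=\xi_n+c_0S_n+\Ot(\sqrt r+r\sqrt\varepsilon)$. Average this over $T$ indices and use \eqref{avg}:
\[
S_n=\E\xi_n+\frac{c_0}T\sum_{k=n-T}^{n-1}S_k+\Ot(\sqrt r+r\sqrt\varepsilon).
\]
By contraction, $S_n$ is within the same error of the constant $\E\xi_n/(1-c_0)$ for $n\ge9\ell T$. Substitute this back and subtract expectations. For some constant $C_1$,
\[
X_n-x=\xi_n-\E\xi_n+O\big(\ell^{C_1}(\sqrt r+r\sqrt\varepsilon)\big).
\]
If $r\ge\ell^{2C_1+1}$, the error is $o(r)$, also in mean square. Lemma~\ref{med} then proves (a) and (b), and also (c) along any subsequence on which $r$ is this large.

\subsection{The rounding law}
It remains to treat $r<\ell^{2C_1+1}$. Put $\eta=B^{-1/4}$. Now $\sigma=\Ot(1)$, so $a$, $B/T$ and $\varepsilon$ are all $\Ot(\eta^2)$. Let $d_0=\lfloor x_0\rfloor$ and define
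\[
\zeta_n=a\big(L_n(0,d_0)-\E L_n(0,d_0)\big),\qquad y_n=d_0+aL_n(0,d_0)+c_0S_n.
\]
We show that the collector in effect rounds the real number $y_n$.

By Bernstein's inequality, Lemma~\ref{mom} and \eqref{fine}, we have $\zeta_n=\Ot(1)$. They also give a deterministic $R=\Ot(1)$ that bounds $|X_n-x_0|$ and $|y_n-x_0|$ for $n\ge6\ell T+T$. Below, $n\ge6\ell T+4T$ and $d$ is an integer with $|d-x_0|\le R+3$.

\emph{Step 1: $y_n$ changes slowly.} Let $w=\Ot(1/B)$. Each of $L_n(w,d)-L_n(0,d)$ and $L_n(0,d)-L_n(0,d_0)$ is, up to sign, a sum of independent indicators with mean $\Ot(1/a)$. So each is within $\Ot(a^{-1/2})$ of its mean. This holds for all $w$ at once, by monotonicity and a grid of spacing $h$. By \eqref{mean},
\begin{equation}\label{loc}
aL_n(w,d)=aL_n(0,d_0)+vw-(d-d_0)+\Ot(\eta).
\end{equation}
Suppose that $0\le n-k=\Ot(1/a)$, which is $o(K)$. Since $|\tau_{j,d_0}-u|\le Kh/2$, shifting the window from $J_k$ to $J_n$ drops $n-k$ counted generations and adds only uncounted ones. That is, $L_n(0,d_0)=L_k((n-k)h,d_0)-(n-k)$. Also $|S_n-S_k|\le2R(n-k)/T=\Ot(1/B)$. Using \eqref{loc} and $vh=a$, we obtain
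\begin{equation}\label{slow}
y_n=y_k+\Ot(\eta).
\end{equation}

\emph{Step 2: the number of ghosts below a level.} For $t\in(t_{n-1},t_n]$, the ghosts are the generations removed by collections $0,\dots,n-1$. Let $P_d(t)$ count the ghosts with $D_j(t)<d$, and let $Q_d(t)$ count the uncollected generations with $D_j(t)\ge d$. By Lemma~\ref{far}(i),
\[
Q_d(t)-P_d(t)=\#\{j:D_j(t)\ge d\}-n=\#\{j\in J_n:D_j(t)\ge d\}-K.
\]
Inequality \eqref{sand} holds at time $t$ if $\delta$ is increased by $O(1/T)$, and still $B\delta=\Ot(\eta)$. The last expression then lies between $L_n(w_n-\delta,d)$ and $L_n(w_n+\delta,d)$. So \eqref{loc} gives
\begin{equation}\label{QP}
a\big(P_d(t)-Q_d(t)\big)=d-y_n+\Ot(\eta).
\end{equation}
We claim that
\begin{equation}\label{P}
aP_d(t)=(d-y_n)^++\Ot(\eta).
\end{equation}
The lower bound follows from \eqref{QP}. For the upper bound, suppose that $P_d(t)>0$, and let $k<n$ be the last collection with $X_k<d$. Lemma~\ref{far}(ii) gives $B(t-t_k)=\Ot(1)$. Consecutive collections are at least $h/2$ apart, so $n-k=\Ot(1/a)$. Since collection $k$ is greedy, $Q_d(t_k)=0$. No later collection before $t$ adds to $P_d$, so $P_d(t)\le P_d(t_k)+1$. Now \eqref{QP} at time $t_k$ and \eqref{slow} prove \eqref{P}.

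\emph{Step 3: the flow through a level.} Let $|d-x_0|\le R+2$ and put
\[
\varphi_d(y)=(d+1-y)^+-(d-y)^+=\Prob(\lfloor y+V\rfloor\le d).
\]
The count $P_{d+1}$ rises by one at each collection with $X_k\le d$. It falls by one when a ghost passes from $d$ to $d+1$, which happens at rate $(B-d)(P_{d+1}-P_d)$. By \eqref{clock} and \eqref{fine}, $(B-d)(t_k-t_{k-1})=a(1+\Ot(\eta^2))$. So by \eqref{P}, the integral of this rate over $(t_{k-1},t_k]$ is $\varphi_d(y_k)+\Ot(\eta)$.

Over $T$ such intervals, the number of falls is within $\Ot(\sqrt T)$ of the integrated rate. This follows by writing the falls as a time-changed Poisson process and applying the tail bound used for \eqref{clock}. The net change of $P_{d+1}$ is $\Ot(1/a)=\Ot(T/B)$. Balancing rises against falls gives, for $n\ge6\ell T+6T$,
\begin{equation}\label{flow}
\frac1T\sum_{k=n-T}^{n-1}\mathbf 1\{X_k\le d\}=\frac1T\sum_{k=n-T}^{n-1}\varphi_d(y_k)+\Ot(\eta).
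\end{equation}

\emph{Step 4: conclusion.} Sum \eqref{flow} over the $\Ot(1)$ values of $d$. Since $\E\lfloor y+V\rfloor=y$, the averages of $X_k$ and of $y_k$ differ by $\Ot(\eta)$. The average of $\zeta_k$ is $\Ot(\eta)$, by the argument for \eqref{avg}. Hence
\[
S_n=\big(d_0-x_0+a\,\E L_n(0,d_0)\big)+\frac{c_0}T\sum_{k=n-T}^{n-1}S_k+\Ot(\eta).
\]
The first term does not depend on $n$. By contraction, $y_n=\mu+\zeta_n+\Ot(\eta)$ for $n\ge9\ell T$, with $\mu$ deterministic. Taking expectations of the two averages at $n=10\ell T$ gives $\mu=x+\Ot(\eta)$. As $\varphi_d$ is $1$-Lipschitz, the expectation of \eqref{flow} gives
\[
\Prob(X\le d)=\Prob(\lfloor x+\zeta_n+V\rfloor\le d)+\Ot(\eta),
\]
with $V$ independent of $\zeta_n$. Both variables are bounded by a power of $N$, and both lie within $R+2$ of $x_0$ except with negligible probability. So their total variation distance and the difference of their variances are $\Ot(\eta)=o(1)$.

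Finally, $\zeta_n$ is a sum of independent centred variables, each bounded by $a\to0$. By \eqref{var}, its variance is $(1+o(1))\sigma^2+O(a^2)$. If $\sigma\to\infty$, the central limit theorem completes the proof of (c). If $\sigma$ is bounded, pass to a subsequence on which it converges. The central limit theorem and convergence of the variances give a coupling with $\E(\zeta_n-\sigma Z)^2\to0$. For real $y$ and $y'$,
\[
\E\big(\lfloor y+V\rfloor-\lfloor y'+V\rfloor\big)^2\le|y-y'|+|y-y'|^2.
\]
So the integer $\lfloor x+\zeta_n+V\rfloor-\lfloor x+\sigma Z+V\rfloor$ tends to zero in mean square. This proves (d). \hfill$\blacksquare$

\section{Comparison with Simulation}\label{sim}
No new simulations were run. Table~\ref{tab} uses those of \cite{xiang}, with $B=256$ and $U=1024$, at the four reported values of $\rho$ for which $(1+\rho)U$ is an integer. The first term of \eqref{A} rounds to the simulated value in each row. At this precision, the improvement over $\widehat A$ comes from the block-size correction of \cite{desnoyers}. The data are too coarse to test the terms that depend on $T$.

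The predictions for the distribution differ much more. These memories have $\sigma$ of order one, as in case (d). For example, at $\rho=0.25$ the binomial law has standard deviation $7.7$ pages. Randomized rounding adds at most $1/4$ to a variance, so the law of case (d) has standard deviation at most $0.72$ pages. These figures evaluate the limit laws; Theorem~\ref{main} gives no numerical error bound for a memory of fixed size.

\begin{table}[h]
\centering
\caption{Write amplification and variance parameters for $B=256$, $U=1024$}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\rho$ & Simulation \cite{xiang} & First term of \eqref{A} & $\widehat A$ & $s^2$ & $\sigma^2$\\
\hline
0.25 & 2.67 & 2.670 & 2.693 & 59.8 & 0.25\\
0.50 & 1.71 & 1.707 & 1.716 & 62.2 & 0.27\\
0.75 & 1.40 & 1.398 & 1.403 & 52.4 & 0.21\\
1.00 & 1.25 & 1.251 & 1.255 & 41.4 & 0.15\\
\hline
\end{tabular}
\end{table}

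\end{document}
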